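\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{prop}{\bf Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Marginal Contribution Incentives in Social Networks: A Direct Proof of Stochastic Stability for the Network Participation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Luqman and Jaleel on user engagement in social networks. The theorem concerns a threshold participation game on a finite undirected graph without isolated nodes, in which each participant is also paid for its effect on its neighbors. It states that the total unsubsidized payoff is an exact potential, and that its maximizers are precisely the stochastically stable profiles of Log-Linear Learning (LLL). The original proof imports the second assertion from the general theory of potential games. We instead write the definition of a stationary distribution as an averaging equation whose solutions can be read off. The argument uses no resistance trees, no detailed balance check, and no quoted theorem on Markov chains. Its ingredients are classical, and the contribution is the shorter route. It also covers the resource-sharing game, once a denominator in the incentive formula for that game is corrected.
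\end{abstract}

\section{Introduction}
Whether a person joins a group activity often depends on how many friends have joined it \cite{granovetter}, and a few departures can unravel a whole community \cite{bhawalkar}. Which patterns of participation survive when users occasionally make mistakes? Can a designer who offers only local incentives make the best pattern the one that survives?

Luqman and Jaleel \cite{LJ} studied these questions through a \emph{network participation game}, in which joining pays off only if at least $k$ neighbors also join. Their main theorem \cite[Thm.~V.1]{LJ} gives an explicit local incentive under which the stochastically stable profiles of Log-Linear Learning (LLL) are exactly the maximizers of total payoff. The incentive is an instance of the Marginal Contribution Utility (see \cite{wolpert} and \cite{MW}). Sandholm \cite{sandholm} had earlier combined externality pricing with logit choice to obtain efficient long-run behavior.

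The proof in \cite{LJ} computes a player's marginal contribution by sorting its neighbors into three classes. It then cites \cite{MW} for the potential property, and \cite{MS} and \cite{AN} for stochastic stability. The last two works analyze LLL through trees on the set of action profiles, a method designed to handle more general revision processes as well.

The simplest earlier route that we know replaces the trees by the Gibbs distribution, an idea that goes back to Blume \cite{blume} (see \cite[Sec.~3]{auletta} for an account and \cite{wang} for a recent use). One checks that this distribution satisfies detailed balance, deduces that it is stationary, shows that the chain is irreducible, and applies the uniqueness theorem for irreducible Markov chains.

\emph{We show that these four steps can be replaced by the inspection of one equation.} A revising player ignores its own previous action, so the stationarity condition can be grouped by revising player. After division by the Gibbs weight, it expresses one ratio as an average of $n$ others. Multiples of the weight visibly solve this equation. No other distribution does, because a zero of a nonnegative solution spreads to all adjacent profiles. Together with a one-line formula for payoff increments, this proves the whole theorem from the definitions.

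We claim no novelty for the marginal contribution principle or the Gibbs formula. The device of subtracting one invariant measure from another to create a zero is also classical (see, for instance, \cite[Sec.~1.7]{norris}). Our saving over the Gibbs argument is modest, since that argument is already short, and Section~\ref{sec:compare} says exactly what it is. No cited result is used in any proof below.

The paper proceeds as follows. Section~\ref{sec:setup} fixes the notation and the learning rule. Section~\ref{sec:game} describes the participation game and briefly treats its behavior without incentives. Section~\ref{sec:design} proves the main theorem and carries the proof over to resource sharing. Section~\ref{sec:conclusion} summarizes the results.

\section{Setup}\label{sec:setup}
The players $\mc{V}=\{1,\ldots,n\}$ are the nodes of a simple undirected graph, and $\mc{N}_i$ is the set of neighbors of $i$. We assume $\mc{N}_i\neq\emptyset$, since the payoffs of \cite{LJ} involve division by $|\mc{N}_i|$. An action profile is a vector $\sigma=(\sigma_i,\sigma_{-i})$ in $\mc{A}=\{0,1\}^n$, where $\sigma_i=1$ means that $i$ participates. We write $\sigma^i$ for $\sigma$ with the action of $i$ reversed, and $\ind{\cdot}$ for the indicator of a condition.

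Consider a game with utilities $u_i:\mc{A}\to\mathbb{R}$. A function $\Phi$ is an \emph{exact potential} \cite{monderer} if, for all $i$ and $\sigma$,
\[
u_i(\sigma)-u_i(\sigma^i)=\Phi(\sigma)-\Phi(\sigma^i).
\]
Player $i$ plays a \emph{best response} in $\sigma$ if $u_i(\sigma)\geq u_i(\sigma^i)$, and $\sigma$ is a \emph{Nash equilibrium} if every player does so. In a \emph{best response path}, each step consists of one player changing its action to a best response.

One iteration of LLL with noise $T>0$ runs as follows.
\begin{itemize}
\item Player $i$ is drawn with probability $q_i>0$, where $\sum_i q_i=1$. The usual choice is $q_i=1/n$.
\item The other actions $\sigma_{-i}$ stay fixed, and $i$ chooses the action $\sigma_i$ with probability
\begin{equation}\label{eq:LLL}
p_i(\sigma)=\frac{e^{u_i(\sigma)/T}}{e^{u_i(\sigma)/T}+e^{u_i(\sigma^i)/T}}.
\end{equation}
\end{itemize}
This is the rule in \cite[Eq.~(1)]{LJ} with a common factor canceled.

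When $i$ is drawn, the process can arrive at $\sigma$ only from $\sigma$ or $\sigma^i$, and from either one it does so with probability $p_i(\sigma)$. Thus, a probability distribution $\mu$ is \emph{stationary} if and only if, for every $\sigma$,
\begin{equation}\label{eq:stat}
\mu(\sigma)=\sum_{i=1}^n q_i\,p_i(\sigma)\,\bigl(\mu(\sigma)+\mu(\sigma^i)\bigr).
\end{equation}
A profile $\sigma$ is \emph{stochastically stable} if $\lim_{T\to0}\mu_T(\sigma)>0$, where $\mu_T$ is the stationary distribution at noise $T$. For the main theorem, the existence and uniqueness of $\mu_T$ will come out of the proof.

\section{Network Participation Game}\label{sec:game}
\subsection{Utility Function}
Let $\mc{N}^p_i(\sigma)=\{j\in\mc{N}_i~|~\sigma_j=1\}$ and $x_i(\sigma)=|\mc{N}^p_i(\sigma)|$. Fix an integer threshold $k$ and benefits $\alpha_i>0$. A player who stays out receives zero. A participant $i$ receives $\alpha_i$ if $x_i(\sigma)\geq k$, and $(x_i(\sigma)-k)/|\mc{N}_i|$ otherwise. In a single formula,
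\begin{equation}\label{eq:U}
\begin{aligned}
U_i(\sigma)&=\sigma_i\,f_i(x_i(\sigma)),\\
f_i(x)&=\alpha_i\ind{x\geq k}+\frac{\min\{x,k\}-k}{|\mc{N}_i|}.
\end{aligned}
\end{equation}
Taking all $\alpha_i$ equal to $\alpha$ gives the utility in \cite[Eq.~(4)]{LJ}.

\subsection{Analysis}
Before adding incentives, we note that (\ref{eq:stat}) gives a short proof of \cite[Props.~2 and 3]{LJ}. The main theorem does not depend on this subsection. The function $\Psi$ below is, up to sign, the usual energy of a symmetric threshold network (see \cite{hopfield} and \cite[Prop.~4.2]{irfan}).

\begin{prop}\label{prop:NE}
In the game with utilities (\ref{eq:U}), no best response path contains a cycle. If $\mu_T$ is stationary under LLL with noise $T$, then $\mu_T(\sigma)\to0$ as $T\to0$ for every $\sigma$ that is not a Nash equilibrium.
\end{prop}
\begin{IEEEproof}
Let $\Psi(\sigma)$ be the number of edges joining two participants, minus $(k-\frac12)\sum_i\sigma_i$. When $i$ joins, $\Psi$ changes by $x_i-k+\frac12$, which is nonzero and has the sign of $f_i(x_i)$. Thus, best responses are unique, and every switch to a best response increases $\Psi$. This excludes cycles.

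Suppose the second claim fails. By compactness, along some sequence $T\to0$ the distributions $\mu_T$ converge to a distribution $\mu_0$ that is positive on some non-equilibrium profile. Among such profiles, choose $\sigma$ with the least $\Psi$. Let $B\neq\mc{V}$ be the set of players who play a best response in $\sigma$. For $i\in B$, the profile $\sigma^i$ is not an equilibrium and has smaller $\Psi$, so $\mu_0(\sigma^i)=0$. Since $p_i(\sigma)\to\ind{i\in B}$, the limit of (\ref{eq:stat}) is
\[
\mu_0(\sigma)=\mu_0(\sigma)\sum_{i\in B}q_i<\mu_0(\sigma),
\]
a contradiction.
\end{IEEEproof}

\section{Game Design to Maximize Total Payoff}\label{sec:design}
\subsection{Network Participation: The Main Theorem}
The designer wishes to maximize
\[
\Phi(\sigma)=\sum_{j=1}^n U_j(\sigma),
\]
and pays each participant $i$ the incentive
\begin{equation}\label{eq:I}
I_i(\sigma)=\sum_{\substack{j\in\mc{N}^p_i(\sigma)\\ x_j(\sigma)=k}}\left(\alpha_j+\frac{1}{|\mc{N}_j|}\right)+\sum_{\substack{j\in\mc{N}^p_i(\sigma)\\ x_j(\sigma)<k}}\frac{1}{|\mc{N}_j|}.
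\end{equation}

\begin{thm}[{Luqman and Jaleel \cite[Thm.~V.1]{LJ}}]\label{thm:main}
On any finite simple undirected graph without isolated nodes, consider the game with utilities
\[
U^g_i(\sigma)=\sigma_i\bigl(U_i(\sigma)+I_i(\sigma)\bigr),
\]
where $U_i$ and $I_i$ are given by (\ref{eq:U}) and (\ref{eq:I}). Then $\Phi$ is an exact potential for this game. If all players follow LLL, the set of stochastically stable profiles is $\argmax_{\sigma\in\mc{A}}\Phi(\sigma)$.
\end{thm}
\begin{IEEEproof}
For every integer $x$, (\ref{eq:U}) gives
\begin{equation}\label{eq:inc}
f_j(x)-f_j(x-1)=\alpha_j\ind{x=k}+\frac{\ind{x\leq k}}{|\mc{N}_j|}.
\end{equation}
When a participant $i$ withdraws from $\sigma$, its own payoff $U_i(\sigma)$ becomes zero, each $j\in\mc{N}^p_i(\sigma)$ loses the amount (\ref{eq:inc}) with $x=x_j(\sigma)$, and no other payoff changes. The neighbors' losses add up to (\ref{eq:I}). Hence
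\begin{equation}\label{eq:MC}
U^g_i(\sigma)=\Phi(\sigma)-\Phi(0,\sigma_{-i}),
\end{equation}
which holds trivially for $\sigma_i=0$ as well. The last term does not depend on $\sigma_i$, so $\Phi$ is an exact potential.

Next, fix $T>0$ and let $w(\sigma)=e^{(\Phi(\sigma)-\max\Phi)/T}$. By (\ref{eq:LLL}) and (\ref{eq:MC}), $p_i(\sigma)=w(\sigma)/(w(\sigma)+w(\sigma^i))$, so the stationarity condition (\ref{eq:stat}) reads
\begin{equation}\label{eq:avg}
\frac{\mu(\sigma)}{w(\sigma)}=\sum_{i=1}^n q_i\,\frac{\mu(\sigma)+\mu(\sigma^i)}{w(\sigma)+w(\sigma^i)}\quad\text{for all }\sigma.
\end{equation}
Every multiple $cw$ solves this linear system, because both sides equal $c$.

Conversely, if $\mu$ is a solution and $c=\min_\sigma\mu(\sigma)/w(\sigma)$, then $\mu-cw$ is a nonnegative solution that vanishes somewhere. By (\ref{eq:avg}), a nonnegative solution that vanishes at $\sigma$ vanishes at every $\sigma^i$, and hence, changing one action at a time, everywhere.

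Thus, $\mu_T=w/\sum_\sigma w(\sigma)$ is the one and only stationary distribution. As $T\to0$, $w$ tends to the indicator of $\argmax\Phi$, so $\mu_T$ tends to the uniform distribution on that set.
\end{IEEEproof}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}
The two halves of the proof differ from their predecessors in different ways.
\begin{itemize}
\item The first half is the marginal contribution computation of \cite{LJ} in compressed form. Writing the payoff as a step plus a ramp lets the single identity (\ref{eq:inc}) handle all three classes of neighbors.
\item The second half replaces the appeal to \cite{MS} and \cite{AN}. It needs no resistances, no trees, and no characterization of stochastic stability in terms of them.
\item The Gibbs argument treats existence and uniqueness separately, the first through detailed balance and the second through a general theorem. Here both are read from (\ref{eq:avg}), which is only the definition of stationarity. Existence takes one sentence and uniqueness takes two.
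\end{itemize}
A reader who grants the uniqueness of $\mu_T$, as the setup of \cite{LJ} does, may delete the paragraph beginning with ``Conversely.'' Identifying $\mu_T$ then amounts to noticing that both sides of (\ref{eq:avg}) equal one when $\mu=w$.

\subsection{Network Resource Sharing: The Same Argument}
In the resource-sharing game of \cite{LJ}, each player holds a nonempty subset of $r$ resources. Let $L_j$ be the set of resources held by $j$ or by any of its neighbors. Let $y_j(\sigma)$ be the number of distinct resources held by $j$ or by its participating neighbors. The payoff of $j$ is
\[
U^{\mathrm{NSG}}_j(\sigma)=\sigma_j\left(\alpha_j\ind{y_j(\sigma)=r}+\frac{y_j(\sigma)-r}{|L_j|}\right).
\]
For a participant $i$, put $c_{ji}=y_j(\sigma)-y_j(0,\sigma_{-i})$ and
\[
I^{\mathrm{NSG}}_i(\sigma)=\!\!\sum_{j\in\mc{N}^p_i(\sigma)}\!\!\left(\alpha_j\ind{y_j(\sigma)=r,\,c_{ji}>0}+\frac{c_{ji}}{|L_j|}\right).
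\]

\begin{prop}\label{prop:NSG}
Theorem~\ref{thm:main} holds with $U_i$, $I_i$, and $\Phi$ replaced by $U^{\mathrm{NSG}}_i$, $I^{\mathrm{NSG}}_i$, and $\sum_j U^{\mathrm{NSG}}_j$.
\end{prop}
\begin{IEEEproof}
When $i$ withdraws, the count $y_j\leq r$ of a participating neighbor $j$ falls by $c_{ji}\geq0$. Thus, $j$ loses exactly its summand in $I^{\mathrm{NSG}}_i(\sigma)$. Apart from these payoffs and that of $i$, no payoff changes. This gives (\ref{eq:MC}), which is the only property of the game used in the rest of the proof of Theorem~\ref{thm:main}.
\end{IEEEproof}

The incentive displayed in \cite[Sec.~V-C]{LJ} has $|L_i|$ in place of $|L_j|$, and the correction is necessary. Take the path $1$--$2$--$3$ with $r=3$, and give each player a single resource of its own. Passing from $(0,1,0)$ to $(1,1,0)$ changes the total payoff by $-\frac12+\frac13=-\frac16$. With the denominator $|L_i|$, the utility of player $1$ would change by $-\frac12+\frac12=0$.

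\section{Conclusions}\label{sec:conclusion}
We proved the main theorem of \cite{LJ} in full, directly from the definitions.
\begin{itemize}
\item One formula for payoff increments shows that total payoff is an exact potential of the incentivized participation game.
\item One averaging equation yields the existence, uniqueness, and form of the stationary distribution of LLL, and hence the stochastically stable profiles.
\item The same proof applies to resource sharing with the corrected incentive. Without incentives, the stationarity equation shows that only Nash equilibria of the participation game can be stochastically stable.
\end{itemize}

\end{document}
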